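# ERROR OF THE VOLUME DIFFERENTIATION FORMULA AT CRITICAL POINTS OF FINITE ORDER

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Uryas'ev's formula expresses the gradient of an integral over the set $\{y: f(x,y)\in B\}$ as an integral over the same set, provided that $f_y\ne0$. We determine its error when critical points are present but its integrand is still absolutely integrable, locally in $x$. Two cases are treated: a sufficiently smooth scalar function $f$ whose critical points have bounded order, with a smooth compactly supported density, and a nonconstant polynomial $f$, with a smooth rapidly decreasing density.

In both cases the integral is weakly differentiable for every Borel set $B$. For almost every $x$ the error is an explicit term, carried by the points where the leading Taylor term of $f$ is a multiple of a power of the Euclidean distance to a subspace. No other critical point contributes.

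## CONTENTS

1. Introduction
2. The corrected formula for the case with bounded support
3. The corrected formula for the case with unbounded support
4. Quadratic case
5. On the bias of the stochastic quasi-gradient

References

## 1. INTRODUCTION

Consider the function

$$F(x)=\int_{\mu(x)}p(x,y)\,dy,\qquad \mu(x)=\{y\in\mathbb R^m: f(x,y)\in B\},\tag{1}$$

where $x$ ranges over an open set $U\subset\mathbb R^n$, the functions $f,p$ are real-valued, and $B\subset\mathbb R$ is a Borel set. If $p(x,\cdot)$ is a probability density, then $F$ is the function occurring in a chance constraint.

E. Raik [9] represented its gradient by a surface integral. S. Uryas'ev [12] assumed $f_y\neq0$ and obtained the volume formula

$$F_x(x)=\int_{\mu(x)}g(x,y)\,dy,\qquad g=p_x-\operatorname{div}_y\Lambda,\qquad \Lambda=p\,\|f_y\|^{-2}f_xf_y^T,\tag{2}$$

where the divergence is taken row by row.

The assumption $f_y\ne0$ often fails. For instance, it fails whenever $\mu(x)=\{y:f(x,y)\le0\}$ is compact and nonempty. Nevertheless $g$ is usually defined almost everywhere, and the integral in (2) may converge absolutely. It can then be estimated by sampling, with no sign that anything is wrong. We ask:

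*If the volume formula converges, is it correct?*

The answer can be negative. For the normal probability of a disc, formula (2) has a bounded integrand and gives the derivative with the wrong sign (Section 4). We prove that, under the hypotheses of Theorems 1 and 2, every failure comes from a rotational symmetry of this kind in the leading Taylor term of $f$, and we compute the error.

The critical points may be degenerate and non-isolated, and $p$ may vanish at them. In Theorem 1 the function $f$ need not be analytic. Integrability of $\Lambda$ is a conclusion, not a hypothesis. We need more derivatives than [12] does, and the corrected formula holds for almost every $x$. Conditions under which (2) holds at every $x$ are given in Section 5.

Earlier gradient formulae exclude the difficulty by hypothesis. The extension of (2) to systems of inequalities [13] and the generalized likelihood ratio estimator [8] rest on nondegeneracy assumptions. The formulae of W. van Ackooij and R. Henrion [1] use convexity and a Slater point. In Malliavin calculus the same vector field is assumed to lie in the domain of the divergence operator [7, Proposition 2.1.1], so the validity of integration by parts is given in advance.

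The closest result on exceptional sets known to us is the divergence theorem of V. Shapiro [11], applied to gradient estimation by X. Ren and M. Fu [10]. It requires a square integrable field and an exceptional set of capacity zero. We assume neither.

Our proof borrows two ideas. One is the stratification of critical points by the symmetries of their leading Taylor polynomials, familiar from elliptic equations [4], [2]. The other is induction after localization at a slowly varying scale, as in [3]. For a constant weight, Lemma 1 concerns homogeneous polynomial solutions of the $p$-Laplace equation with exponent zero. Polynomial solutions of $p$-Laplace equations are the subject of a conjecture of J. Lewis; see [5]. We do not use that work, and we claim no novelty for this special case of the lemma.

## 2. THE CORRECTED FORMULA FOR THE CASE WITH BOUNDED SUPPORT

Fix an integer $N\ge2$. We write $D(z,t)$ for the open ball in $\mathbb R^m$ with center $z$ and radius $t$, and $D_t=D(0,t)$. Further, $H^j$ is the $j$-dimensional Hausdorff measure, and $\omega_k$ is the volume of the unit ball in $\mathbb R^k$.

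**DEFINITION** Let $u,w$ be functions on $\mathbb R^m$, and let $2\le k\le m$. A point $z$ is a *round point of rank $k$* of the pair $(u,w)$ if

$$u(z+\eta)=u(z)+a\|\Pi\eta\|^l+o(\|\eta\|^l),\qquad w(z+\eta)=W(\Pi\eta)+o(\|\eta\|^{l-k}).$$

Here $\Pi$ is an orthogonal projection of rank $k$, $a\ne0$, $l\ge k$ is an even integer, and $W$ is a nonzero homogeneous polynomial of degree $l-k$ on the range of $\Pi$. The *strength* of the point is

$$\kappa(z)=\frac1{la}\int_{\mathbb S}W\,dH^{k-1},\tag{3}$$

where $\mathbb S$ is the unit sphere of the range of $\Pi$.

If $w(z)\neq0$, then $l=k$ and $\kappa(z)=\omega_kw(z)/a$.

Let $S_k(x)$ be the set of round points of rank $k$ of the pair $(f(x,\cdot),p(x,\cdot))$, and let $\kappa(x,y)$ be their strength.

**THEOREM 1** *Let:*

1. *$f\in C^{N+1}(U\times\mathbb R^m)$ and $p\in C^N(U\times\mathbb R^m)$;*
2. *$p(x,y)=0$ for $y$ outside a fixed compact set $T$;*
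3. *at every point at least one derivative $\partial_y^\alpha f$ with $1\le|\alpha|\le N$ be nonzero;*
4. *$\int_K\int_{\mathbb R^m}\|g(x,y)\|\,dy\,dx<\infty$ for every compact $K\subset U$.*

*Then, for every Borel set $B$, the function (1) belongs to $W^{1,1}_{\rm loc}(U)$, and for almost every $x$ its weak gradient is*

$$F_x(x)=\int_{\mu(x)}g(x,y)\,dy-\sum_{k=2}^m\int_{S_k(x)\cap\mu(x)}\kappa(x,y)f_x(x,y)\,dH^{m-k}(y).\tag{4}$$

*All integrals in (4) converge absolutely for almost every $x$.*

**PROOF** Most of the work concerns one row of $\Lambda$ at a fixed $x$. Let $u,w$ be $C^N$ functions on an open subset of $\mathbb R^m$. Suppose that at each point some derivative of $u$ of order between $1$ and $N$ is nonzero.

The critical set $Z=\{\nabla u=0\}$ has measure zero. Indeed, a critical point where the first nonzero derivatives have order $l$ lies on a $C^1$ hypersurface $\{\partial^\alpha u=0,\ \nabla\partial^\alpha u\neq0\}$ with $|\alpha|=l-1$. Outside $Z$ put

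$$V=w\,\|\nabla u\|^{-2}\nabla u,\qquad q=\operatorname{div}V.$$

On any open set where $V$ and $q$ are locally integrable, define

$$\nu=\operatorname{Div}V-q,$$

where $\operatorname{Div}$ is the distributional divergence. The distribution $\nu$ is supported in $Z$, and we must compute it.

A *model of type $(l,d)$*, where $1\le l\le N$ and $0\le d\le l$, is a pair $(P,W)$ of homogeneous polynomials of degrees $l,d$ such that $P\ne0$, and $W\ne0$ if $d<l$. With a model we associate

$$s=l-d,\qquad L=\{\tau\in\mathbb R^m:\partial_\tau P\equiv0,\ \partial_\tau W\equiv0\},\qquad k=m-\dim L\ge1.$$

The subspace $L$ is the common kernel of the linear forms

$$\partial^\alpha P\quad(|\alpha|=l-1),\qquad \partial^\beta W\quad(|\beta|=d-1).\tag{5}$$

Let $V_0,q_0$ denote $V,q$ for the pair $(P,W)$. We call the model *solenoidal* if $q_0=0$ wherever $\nabla P\ne0$.

For a given type define the rescaled pair

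$$(u,w)_{z,t}(\eta)=\big(t^{-l}[u(z+t\eta)-u(z)],\ t^{-d}w(z+t\eta)\big).$$

Its field and divergence are

$$V_{z,t}(\eta)=t^{s-1}V(z+t\eta),\qquad q_{z,t}(\eta)=t^sq(z+t\eta).\tag{6}$$

If $\nu$ is a measure, it rescales to $\nu_{z,t}(A)=t^{s-m}\nu(z+tA)$.

Every point $z$ has an *initial model*. Let $l\ge1$ be the least degree of a nonzero Taylor term of $u-u(z)$ at $z$. Let $d$ be the least degree below $l$ of a nonzero Taylor term of $w$, with $d=l$ if there is none. The initial model consists of the Taylor terms of $u$ and $w$ of degrees $l$ and $d$. As $t\to0$, the pair $(u,w)_{z,t}$ tends to it in $C^N$ on bounded sets.

We need three lemmas.

**LEMMA 1** *Let a model be solenoidal and satisfy $s\ge k$. Then $s=k$, and $\nabla P\ne0$ outside $L$. If $k=1$, the field $V_0$ is constant. If $k\ge2$, then $P=a\|\Pi\eta\|^l$, where $\Pi$ is the orthogonal projection onto $L^\perp$, and*

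$$\operatorname{Div}V_0=\kappa\,H^{m-k}|_L\tag{7}$$

*with $\kappa$ given by (3).*

**PROOF** Both polynomials depend only on $\Pi\eta$, so we may work in $L^\perp=\mathbb R^k$. Since $s\ge1$, we have $W\ne0$. If $k=1$, then $V_0$ is a nonzero multiple of $\eta^{1-s}$, which forces $s=1$.

Let $k\ge2$. After multiplying $P$ by a nonzero constant, assume that its maximum on the unit sphere $\mathbb S$ is $1$. On $\{P>0\}$ the field
$$Y=|W|\,\|\nabla P\|^{-2}\nabla P$$
is locally Lipschitz and homogeneous of degree $1-s$. Its divergence vanishes almost everywhere, because $Y=\pm V_0$ near each point where $W\neq0$. In terms of its tangential and radial parts on $\mathbb S$,

$$\operatorname{div}_{\mathbb S}Y^{\rm tan}+(k-s)Y^{\rm rad}=0,\qquad Y^{\rm rad}=l\,P\,|W|\,\|\nabla P\|^{-2}.$$

Multiply by $(P-\frac12)_+$ and integrate by parts on $\mathbb S$. This gives

$$\int_{\mathbb S\cap\{P>1/2\}}\frac{|W|\,\|\nabla_{\mathbb S}P\|^2}{\|\nabla P\|^2}
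=(k-s)\,l\int_{\mathbb S\cap\{P>1/2\}}\Big(P-\frac12\Big)\frac{P\,|W|}{\|\nabla P\|^2}.$$

The integral on the right is positive and $k-s\le0$. Hence $s=k$, and $\nabla_{\mathbb S}P$ vanishes on a nonempty open subset of $\mathbb S$. Since $P$ is analytic and $\mathbb S$ is connected, $P$ is constant on $\mathbb S$.

For the original polynomial we therefore have $P=a\|\eta\|^l$, with $l$ even, and
$$V_0=\frac{W(\eta)\,\eta}{la\|\eta\|^l}.$$
This field points along rays and is homogeneous of degree $1-k$. Its flux through every sphere centered at the origin equals (3), which proves (7). □

The last formula also shows that the initial model of any round point is solenoidal and has $s=k$.

**LEMMA 2** *For every model $(P,W)$ there are $\varepsilon>0$ and $C$ with the following property. Suppose that $(u,w)$ is within $\varepsilon$ of $(P,W)$ in $C^N(D_4)$ and that $I=\int_{D_4}|q|\,dy<\infty$. Then $V$ is integrable on $D_1$, the distribution $\nu$ is a measure there, and*

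$$\int_{D_1}\|V\|\,dy+|\nu|(D_1)\le C(1+I).\tag{8}$$

We first record a consequence, which is also used in the inductive proof. Let $\mathcal K$ be a compact set of pairs in $C^N(\overline D_r)$. Suppose that each member has an initial model at $0$ for which the lemma is known. Then there are $c\in(0,r)$ and $C$ such that

$$\int_{D_c}\|V\|\,dy+|\nu|(D_c)\le C\Big(1+\int_{D_r}|q|\,dy\Big)\tag{9}$$

for all pairs with integrable $q$ in a neighborhood of $\mathcal K$. Indeed, for each member of $\mathcal K$, some rescaling with $t\le r/4$ is within $\varepsilon/2$ of its initial model. The same rescaling brings all nearby pairs within $\varepsilon$. Apply (8) and take a finite subcover.

**PROOF OF LEMMA 2** We use induction on $l+d$. If $l=1$ and $\varepsilon$ is small, then $\|\nabla u\|$ is bounded below and the assertion is clear. Let $l\ge2$. All constants below depend only on the model and on $N$.

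*Step 1: a local scale.* Put

$$\rho(z)=\max\Big\{\max_{1\le|\alpha|<l}|\partial^\alpha u(z)|^{1/(l-|\alpha|)},\ \max_{|\beta|<d}|\partial^\beta w(z)|^{1/(d-|\beta|)}\Big\},$$

omitting the second term if $d=0$. Let $E=\{\rho=0\}\subset Z$. By Taylor's formula there is $C_0\ge2$, independent of $\varepsilon\le1$, such that

$$\rho\le C_0,\qquad \rho(z')\le C_0\big(\rho(z)+\|z-z'\|\big)\qquad(z,z'\in D_4).\tag{10}$$

Set $r=1/(8C_0)$. For $z\in D_1\setminus E$ the ball $D(z,r\rho(z))$ lies in $D_2$. On this ball $\rho$ is between $\rho(z)/(2C_0)$ and $2C_0\rho(z)$.

For $z\in D_2$ and $0<t\le C_0$, Taylor's formula also gives

$$(u,w)_{z,t}=(P+P',W+W')+O(\varepsilon)\tag{11}$$

in the $C^N$ norm on $\{\eta:\|\eta\|\le1,\ z+t\eta\in D_4\}$, where

$$P'=\sum_{1\le|\alpha|<l}\frac{\partial^\alpha u(z)}{t^{\,l-|\alpha|}}\frac{\eta^\alpha}{\alpha!},\qquad
W'=\sum_{|\beta|<d}\frac{\partial^\beta w(z)}{t^{\,d-|\beta|}}\frac{\eta^\beta}{\beta!}.$$

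If $\rho(z)\le\lambda t$ with $\lambda\le1$, the coefficients of $\eta^\alpha/\alpha!$ and $\eta^\beta/\beta!$ are at most $\lambda$ in absolute value. If $t=\rho(z)$, the largest absolute value is exactly $1$.

The pairs $(P+P',W+W')$ with this last normalization form a compact set $\mathcal K$. The initial model at $0$ of any member has a type $(l',d')$ with $l'\le l$ and $d'\le d$. At least one inequality is strict, because $(P',W')\ne0$. By induction, (9) holds near $\mathcal K$.

For small $\varepsilon$ it follows from (6) and (11) that, for every $z\in D_1\setminus E$,

$$\frac1{\rho(z)}\int_{D(z,c\rho(z))}\|V\|+|\nu|\big(D(z,c\rho(z))\big)
\le C\Big(\rho(z)^{m-s}+\int_{D(z,r\rho(z))}|q|\Big).\tag{12}$$

In particular, $\nu$ is a Radon measure on $D_1\setminus E$.

By the Vitali covering lemma, any set $A\subset D_1\setminus E$ can be covered by balls $D(z_i,c\rho_i)$, with $z_i\in A$ and $\rho_i=\rho(z_i)$, such that the balls $D(z_i,c\rho_i/5)$ are disjoint. The balls $D(z_i,r\rho_i)$ have bounded overlap, since those containing a given point have comparable radii.

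Sum (12) over such a cover of $D_1\cap\{0<\rho\le t\}$, after multiplying each term by $\rho_i$. We obtain

$$\int_{D_1\cap\{\rho\le t\}}\|V\|\le C\int_{D_2\cap\{0<\rho\le Ct\}}\rho^{1-s}+CtI.\tag{13}$$

A cover of $(D_1\cap Z)\setminus E$, whose centers are critical points, gives

$$|\nu|(D_1\setminus E)\le C\Big(\sum_i\rho_i^{m-s}+I\Big).\tag{14}$$

*Step 2: summation.* We claim that

$$\int_{D_1\cap\{\rho\le t\}}\|V\|\le C(1+I)\,t\quad(t>0),\qquad |\nu|(D_1\setminus E)\le C(1+I).\tag{15}$$

By (13) and (14), a sufficient condition for both estimates is

$$\int_{D_2}\rho^{-s}\,dy\le C(1+I).\tag{16}$$

Choose $k$ independent forms in (5). The corresponding derivatives of $u,w$ define a map $\Psi$ into $\mathbb R^k$ whose components are bounded in absolute value by $\rho$. For small $\varepsilon$, this map is uniformly bi-Lipschitz on the slices of $D_2$ parallel to $L^\perp$. Therefore

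$$\operatorname{vol}(D_2\cap\{\rho\le t\})\le Ct^k.\tag{17}$$

We distinguish three cases.

a) *$s<k$.* Then (17) implies (16).

b) *$s\ge k$ and the model is not solenoidal.* Choose a unit vector $\eta_0$ with $\nabla P(\eta_0)\ne0$ and $q_0(\eta_0)\ne0$. By (6) and (11), there is $\lambda>0$ such that, for small $\varepsilon$,

$$z\in D_2,\quad 0<t\le1,\quad\rho(z)\le\lambda t\quad\Longrightarrow\quad|q(z+t\eta_0)|\ge\lambda t^{-s}.$$

Translation preserves volume, so

$$\operatorname{vol}(D_2\cap\{\rho\le\lambda t\})\le\operatorname{vol}(D_3\cap\{|q|\ge\lambda t^{-s}\}).$$

Multiplying by $st^{-s-1}$ and integrating over $0<t<1$ gives
$$\int_{D_2}\big((\lambda/\rho)^s-1\big)_+\,dy\le I/\lambda.$$
This proves (16).

c) *$s\ge k$ and the model is solenoidal.* Here (16) may fail. By Lemma 1, $s=k$ and $\nabla P$ vanishes only on $L$. Summing (17) over dyadic values of $\rho$ gives
$$\int_{D_2\cap\{0<\rho\le t\}}\rho^{1-k}\le Ct.$$
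With (13), this is the first estimate in (15).

For the second estimate, let $\Pi_L$ be the orthogonal projection onto $L$. There is $\lambda>0$ such that, for small $\varepsilon$,

$$\|z-z'\|\le2\|\Pi_L(z-z')\|+\rho(z')/\lambda\qquad(z,z'\in D_1\cap Z).\tag{18}$$

To see this, write $z=z'+t\eta$ with $t>0$ and $\|\eta\|=1$. We need only consider $\rho(z')\le\lambda t$. Since $\nabla u(z)=0$, formula (11) at $z'$ gives $\|\nabla P(\eta)\|\le C(\lambda+\varepsilon)$. For small $\lambda$ and $\varepsilon$ this forces $\|\Pi_L\eta\|\ge1/2$, proving (18).

Now project the balls used in (14) onto $L$. Suppose that the projections of two of them meet and that $\rho_j\le\rho_i$. By (18),
$$\|z_i-z_j\|\le4c\rho_i+\rho_j/\lambda.$$
Since $4cC_0\le1/2$, inequality (10) yields $\rho_i\le C\rho_j$, and then $\|z_i-z_j\|\le C\rho_j$.

The balls $D(z_i,c\rho_i/5)$ are disjoint, so each point of $L$ belongs to a bounded number of the projections. These projections are $(m-k)$-dimensional balls of radii $c\rho_i$ contained in $D_2\cap L$. Hence $\sum_i\rho_i^{m-k}\le C$; for $k=m$ this says that the number of balls is bounded. By (14), the claim (15) is proved.

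*Step 3: the set $E$.* Taking $t=C_0$ in (15) bounds $\int_{D_1}\|V\|$. Choose smooth functions $0\le\chi_\delta\le1$ which vanish near $E$, equal $1$ at distance at least $\delta$ from $E$, and satisfy $\|\nabla\chi_\delta\|\le C/\delta$. By (10), $\rho\le C_0\delta$ wherever $\nabla\chi_\delta\ne0$.

For $\phi\in C_c^\infty(D_1)$, estimate (15) gives

$$\Big|\int\chi_\delta\langle V,\nabla\phi\rangle\Big|
\le\big|\langle\operatorname{Div}V,\chi_\delta\phi\rangle\big|+\Big|\int\phi\,\langle V,\nabla\chi_\delta\rangle\Big|
\le C(1+I)\sup|\phi|.$$

Let $\delta\to0$. Since $E$ is relatively closed and has measure zero, $\operatorname{Div}V$ is a measure on $D_1$ of total variation at most $C(1+I)$. This proves (8). □

**LEMMA 3** *If $q$ is locally integrable, then so is $V$, and $\nu$ is the Radon measure*

$$\nu=\sum_{k=2}^m\kappa\,H^{m-k}|_{S_k},\tag{19}$$

*where $S_k$ is the set of round points of rank $k$ of $(u,w)$.*

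**PROOF** Apply Lemma 2 to the initial model at each point $z$. It shows that $V$ is locally integrable, that $\nu$ is a Radon measure, and that for all small $t$

$$|\nu|(D(z,t))\le C_z\Big(t^{m-s}+\int_{D(z,4t)}|q|\Big).\tag{20}$$

We use the Lebesgue–Besicovitch differentiation theorem [6, Chapter 2] in the following form. Let $\alpha=\theta\beta+\alpha^{\rm sing}$ be the Lebesgue decomposition of a signed Radon measure with respect to a positive Radon measure $\beta$. Then, as $t\to0$:

- $|\alpha-\theta(z)\beta|(D(z,t))=o(\beta(D(z,t)))$ for $\beta$-almost every $z$;
- $|\alpha|(D(z,t))/\beta(D(z,t))\to\infty$ for $|\alpha^{\rm sing}|$-almost every $z$.

Near a point of $Z$, form the map $\Psi$ of Step 2 from its initial model. This map is a $C^1$ submersion into $\mathbb R^k$. It vanishes at all nearby points with the same $(l,d)$, and at each such point its differential annihilates the corresponding subspace $L$.

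Thus $Z$ splits into countably many Borel sets $G$ with the following properties. The numbers $l,d,k$ are constant on $G$. The set $G$ lies in an embedded $C^1$ manifold $\Sigma$ of dimension $m-k$ and finite area. At each point of $G$, the tangent space of $\Sigma$ is the subspace $L$ of the initial model.

Fix such a $G$ and put $h=H^{m-k}|_\Sigma$. Let $G'$ consist of the points of $G$ whose initial model is solenoidal with $s=k$.

*The measure $\nu|_G$ is carried by $G'$.* The measures $|q|\,dy$ and $|\nu|$ are mutually singular. Differentiate $|q|\,dy$ and $h$ with respect to $|\nu|$. For $|\nu|$-almost every $z\in G$ we obtain, as $t\to0$,

$$\int_{D(z,t)}|q|=o\big(|\nu|(D(z,t))\big),\qquad |\nu|(D(z,t))\ge c_zt^{m-k},\quad c_z>0.\tag{21}$$

There is a sequence $t_i\to0$ with
$$|\nu|(D(z,4t_i))\le4^{m+1}|\nu|(D(z,t_i)).$$
Otherwise $|\nu|(D(z,t))=O(t^{m+1})$, contrary to (21). Along this sequence the last term of (20) can be absorbed into the left side. Consequently

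$$|\nu|(D(z,t_i))=O(t_i^{m-s}),\qquad\int_{D_4}|q_{z,t_i}|\to0.\tag{22}$$

The first relation and (21) give $s\ge k$. The second shows that the initial model is solenoidal, because $q_{z,t}\to q_0$ locally uniformly on $\{\nabla P\ne0\}$. By Lemma 1, $z\in G'$.

Moreover, (22) now gives $\liminf_{t\to0}|\nu|(D(z,t))/h(D(z,t))<\infty$. Therefore $\nu|_G$ has no singular part with respect to $h$. We conclude that $\nu|_G=\theta h|_{G'}$, where $\theta$ is the density of $\nu$ with respect to $h$.

*Computation of $\theta$.* For $h$-almost every $z\in G'$,

$$\int_{D(z,t)}|q|+|\nu-\theta(z)h|(D(z,t))=o(t^{m-k}).$$

Since $s=k$, it follows that $q_{z,t}\to0$ in $L^1_{\rm loc}$ and that

$$\operatorname{Div}V_{z,t}\to\theta(z)H^{m-k}|_L\tag{23}$$

as distributions.

We show that $V_{z,t}\to V_0$ in $L^1_{\rm loc}$. Outside $L$ the convergence is locally uniform. Fix $\zeta\in L$ and $\delta>0$. The model is invariant under translation by $\zeta$, so the twice rescaled pair $((u,w)_{z,t})_{\zeta,\delta}$ also tends to $(P,W)$. By Lemma 2,

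$$\limsup_{t\to0}\int_{D(\zeta,\delta)}\|V_{z,t}\|\le C\delta^{m-k+1},$$

with $C$ independent of $\zeta$ and $\delta$. A bounded part of the $\delta/2$-neighborhood of $L$ is covered by $O(\delta^{k-m})$ such balls, so it contributes $O(\delta)$. Since $V_0$ is locally integrable, the convergence follows.

Compare (23) with Lemma 1. If $k=1$, then $\theta(z)=0$. If $k\ge2$, then $\theta(z)=\kappa(z)$, and $G'$ is exactly the set of round points in $G$. Summing over the sets $G$ proves (19). □

We return to the theorem. Fix a coordinate $x_j$ and apply the lemmas to

$$u=f(x,\cdot),\qquad w=p(x,\cdot)f_{x_j}(x,\cdot).$$

Then $V$ is the $j$-th row of $\Lambda$ and $g_j=p_{x_j}-q$. By condition 4, $q$ is integrable in $y$ for almost every $x$. Write $\nu_x$ for the corresponding measure. It depends measurably on $x$, as its definition on test functions shows.

For compact $K\subset U$, the translates $(u(z+\cdot),w(z+\cdot))$ with $(x,z)\in K\times T$ form a compact set in $C^N(\overline D_1)$. Hence (9) gives

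$$\int_{\mathbb R^m}\|V\|\,dy+|\nu_x|(\mathbb R^m)\le C_K\Big(1+\int_{\mathbb R^m}|q|\,dy\Big)\tag{24}$$

for almost every $x\in K$. The right side is integrable over $K$.

Let $\varphi\in C_c^\infty(\mathbb R)$. Outside $Z$ we have $\varphi'(u)w=\langle V,\nabla(\varphi\circ u)\rangle$. For almost every $x$, differentiation under the integral sign and integration by parts give

$$\frac{\partial}{\partial x_j}\int\varphi(f)\,p\,dy=\int\varphi(f)\,g_j\,dy-\int\varphi(f)\,d\nu_x.\tag{25}$$

Thus, for $\psi\in C_c^\infty(U)$,

$$-\int\psi_{x_j}\int\varphi(f)\,p\,dy\,dx=\int\psi\Big[\int\varphi(f)\,g_j\,dy-\int\varphi(f)\,d\nu_x\Big]dx.\tag{26}$$

By (24), each side is the integral of $\varphi$ against a finite signed Borel measure on $\mathbb R$. These measures coincide, so (26) also holds for the indicator of $B$. In particular, $F\in W^{1,1}_{\rm loc}(U)$.

It remains to express $\nu_x$ through the round points of $(f,p)$ instead of $(f,pf_{x_j})$. Where $f_{x_j}\ne0$, the two pairs have the same round points, and the strengths differ by the factor $f_{x_j}$. We show that the remaining round points of $(f,pf_{x_j})$ are negligible.

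Fix $l,k$. Let $A$ be the Borel set of $(x,y)$ such that $f_{x_j}(x,y)=0$ and $y$ is a round point of $(f,pf_{x_j})$ with these values of $l,k$. Near a point of $A$, choose $k$ derivatives $\partial_y^\alpha f$, $|\alpha|=l-1$, with independent $y$-gradients. After a permutation of coordinates, their common zero set is a $C^1$ graph $y''=b(x,y')$, where $y'\in\mathbb R^{m-k}$. Locally this graph contains $A$.

Suppose that the projection of this part of $A$ to the $(x,y')$-space has a density point. The functions $\partial_y^\alpha f$ with $1\le|\alpha|\le l-2$ vanish on $A$, so their derivatives along the graph vanish at that point. Their $y$-gradients vanish there too. Hence
$$\partial_y^\alpha f_{x_j}=0\qquad(1\le|\alpha|\le l-2).$$
Also $f_{x_j}=0$. Thus all Taylor terms of $pf_{x_j}$ in $y$ of degree at most $l-2$ vanish. This is impossible, because the term of degree $l-k\le l-2$ is nonzero.

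The projection therefore has measure zero. By Fubini's theorem, for almost every $x$ the section of $A$ has zero $H^{m-k}$ measure. Lemma 3 now gives

$$\nu_x=\sum_{k=2}^m\kappa(x,\cdot)f_{x_j}(x,\cdot)\,H^{m-k}|_{S_k(x)}$$

for almost every $x$. Substitution into (26) yields (4), and (24) gives absolute convergence. □

Condition 3 cannot be omitted, even for $C^\infty$ data. Let $m=n=1$, $f=e^{-1/y^2}-x$ and $p=|f_y|\chi(y)$, where $\chi\in C_c^\infty(\mathbb R)$ equals $1$ near zero. Then $g=\chi'(y)\operatorname{sign}y$, and there are no round points. For $B=\mathbb R$ the function $F$ is constant, whereas $\int g\,dy=-2$.

## 3. THE CORRECTED FORMULA FOR THE CASE WITH UNBOUNDED SUPPORT

For unbounded sets, Theorem 2 of [12] assumes that the tails of the integral have uniformly small difference quotients. For polynomial constraints and rapidly decreasing densities, estimate (9) controls the tails, and formula (4) needs no such assumption.

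**THEOREM 2** *Let:*

1. *$f(x,\cdot)$ be a nonconstant polynomial of degree at most $N$ for every $x\in U$, with coefficients of class $C^\infty$ in $x$;*
2. *$p\in C^\infty(U\times\mathbb R^m)$, with $p$ and each of its derivatives decreasing faster than every power of $\|y\|^{-1}$, locally uniformly in $x$;*
3. *$\int_K\int_{\mathbb R^m}\|g(x,y)\|\,dy\,dx<\infty$ for every compact $K\subset U$.*

*Then all conclusions of Theorem 1 hold.*

**PROOF** Keep the notation $u=f(x,\cdot)$, $w=pf_{x_j}(x,\cdot)$, and fix a compact $K\subset U$. Put

$$A(x,z)=\max_{1\le|\alpha|\le N}|\partial_y^\alpha f(x,z)|,\qquad M(z)=(1+\|z\|)^{-N-m-1}.$$

Expanding the polynomial about $z$ gives $A(x,0)\le C(1+\|z\|)^NA(x,z)$. Since $A(x,0)$ has a positive minimum on $K$,

$$M(z)/A(x,z)\le C_K(1+\|z\|)^{-m-1}\qquad(x\in K).$$

Consider the pairs

$$\Big(\frac{u(z+\cdot)-u(z)}{A(x,z)},\ \frac{w(z+\cdot)}{M(z)}\Big),\qquad x\in K,\quad z\in\mathbb R^m.$$

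Their first components lie in a compact set of nonconstant polynomials of degree at most $N$. Their second components are bounded in $C^{N+1}(\overline D_1)$. The closure of this family is therefore compact in $C^N(\overline D_1)$, and (9) applies to it.

The normalization multiplies $V$, $q$ and $\nu$ by $A/M$. Thus, for almost every $x\in K$ and every $z$,

$$\int_{D(z,c)}\|V\|+|\nu_x|(D(z,c))\le C_K\Big((1+\|z\|)^{-m-1}+\int_{D(z,1)}|q|\Big).$$

Integration over $z\in\mathbb R^m$ gives (24).

To justify (25), insert a factor $\chi(y/t)$, where $\chi\in C_c^\infty(\mathbb R^m)$ equals $1$ near zero, and let $t\to\infty$. The additional term is $O(t^{-1}\int\|V\|)$ and tends to zero. The rest of the proof of Theorem 1 is unchanged. □

## 4. QUADRATIC CASE

Let $p$ be a fixed nondegenerate normal density, and let

$$f(x,y)=\langle A(x)y,y\rangle+\langle b(x),y\rangle+c(x)$$

be nonconstant in $y$, with smooth coefficients and symmetric $A(x)$. A round point must have $l=k=2$. Round points therefore exist exactly when $f(x,\cdot)$ has critical points and $A(x)=a\Pi$, where $a\ne0$ and $\Pi$ is an orthogonal projection of rank two.

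Suppose that condition 3 of Theorem 2 holds. Then (2) is correct for almost every $x$ at which there are no round points. At almost every remaining $x$ the term

$$-\frac{\omega_2}{a}\int_{\mu(x)\cap\{f_y=0\}}p\,f_x\,dH^{m-2}$$

must be added to it.

For example, take $m=2$, $f=\|y\|^2-x$ with $x>0$, the standard normal density, and $B=(-\infty,0]$. Then

$$F(x)=1-e^{-x/2},\qquad\Lambda=-\frac{p\,y^T}{2\|y\|^2},\qquad g=-\frac p2.$$

Formula (2) gives the negative number $-F(x)/2$, although $F$ is increasing. The origin is a round point of strength $1/2$, and (4) gives the correct value

$$F_x(x)=-\tfrac12F(x)+\tfrac12=\tfrac12e^{-x/2}.$$

Polynomials of higher degree realize every rank allowed for a positive density. Let $k\le m$ be even, let $\Pi$ have rank $k$, and take $f=\|\Pi y\|^k-x$ with the standard normal density. Then $g=-p\,\|\Pi y\|^{2-k}/k$ is integrable, and every point of $\ker\Pi$ is round of rank $k$.

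## 5. ON THE BIAS OF THE STOCHASTIC QUASI-GRADIENT

Let $p(x,\cdot)$ be a probability density and let $Y$ be a sample from it. The minimization method of [12] uses the random direction

$$\xi=\frac{g(x,Y)}{p(x,Y)}\,\mathbf 1_B(f(x,Y)).$$

Convergence theorems for such methods normally require both a moment bound and the equality $\mathbf E\xi=F_x(x)$. In the example of the disc, $g/p$ is constant and the mean direction is wrong. When round points are negligible, however, a moment bound on $g/p$ implies the equality at every $x$.

**THEOREM 3** *Let:*

1. *conditions 1–3 of Theorem 1, or conditions 1–2 of Theorem 2, hold, with $p(x,\cdot)$ a probability density for every $x$;*
2. *$\mathbf E\|g(x,Y)/p(x,Y)\|^\gamma$ be locally bounded in $x$ for some $\gamma>1$;*
3. *$H^{m-k}(S_k(x))=0$ for $2\le k\le m$ and almost every $x$.*

*Then, for every Borel set $B$, the function $F$ is continuously differentiable, and $\mathbf E\xi=F_x(x)$ for every $x\in U$.*

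**PROOF** The first derivatives of the nonnegative function $p$ vanish at its zeros. Hence $g=0$ wherever $p=0$ and $f_y\neq0$. It follows that $\mathbf E\xi=\int_{\mu(x)}g\,dy$. By Hölder's inequality,

$$\int_A\|g(x,y)\|\,dy\le C\Big(\int_Ap(x,y)\,dy\Big)^{1-1/\gamma}\tag{27}$$

for Borel sets $A\subset\mathbb R^m$, locally uniformly in $x$. Thus Theorem 1 or Theorem 2 applies. By condition 3, the weak gradient of $F$ is $\mathbf E\xi$. It suffices to prove that both $F$ and $\mathbf E\xi$ are continuous.

Let $x_i\to x$. By Scheffé's lemma, $p(x_i,\cdot)\to p(x,\cdot)$ in $L^1$. Estimate (27) then shows that the functions $g(x_i,\cdot)$ are uniformly integrable and have uniformly small tails. They converge pointwise outside the critical set of $f(x,\cdot)$, so they converge to $g(x,\cdot)$ in $L^1$.

Take a small ball around a point where $f_y(x,\cdot)\ne0$. For large $i$, the images of Lebesgue measure on this ball under $f(x_i,\cdot)$ and $f(x,\cdot)$ have uniformly bounded densities, supported in a common bounded interval. Approximate $\mathbf 1_B$ in $L^1$ on that interval by continuous functions. This shows that
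$$\mathbf 1_B(f(x_i,\cdot))\to\mathbf 1_B(f(x,\cdot))$$
in measure on the ball.

Countably many such balls cover almost all of $\mathbb R^m$. Together with the two $L^1$ convergences, this proves that $F$ and $\mathbf E\xi$ are continuous. □

Condition 3 of this theorem holds if, at every critical point, the Hessian $f_{yy}$ is neither zero nor a multiple of an orthogonal projection of rank two. It also holds if $p>0$, the dimension $m$ is odd, and the critical points of each $f(x,\cdot)$ are isolated. In the latter case every possible rank $k$ is even, hence smaller than $m$, and a discrete set has zero $H^{m-k}$ measure.
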